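# Peeled CUR: Exact Noiseless Robust PCA in Õ(n² + r^ω) Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable solvers for robust principal component analysis (RPCA), learned or not, typically spend order $n^2r$ operations per iteration on an $n\times n$ matrix of rank $r$. We show that the factor $r$ can be removed. Suppose that the low-rank component is $\mu$-incoherent, that at most a $1/(10^4\mu r)$ fraction of each row and column is corrupted arbitrarily, and that there is no dense noise. Given $r$ and $\mu$, our randomized algorithm recovers both components exactly, with high probability, in $\widetilde O(n^2+r^\omega)$ exact arithmetic operations. Here $\omega\le3$ is a matrix multiplication exponent. The bound does not depend on $\mu$, the condition number, or the outlier magnitudes.

The algorithm also recovers any single entry at a cost independent of $n$. It recovers the low-rank factors from $O(nr\log n+(\mu r\log n)^2)$ adaptively chosen entries. We prove a matching $\Omega(nr\log n)$ lower bound on the entries read, for $\mu=2$ and ranks $r\lesssim n/\log n$ dividing $n$. We also show that the $n^2$ term is necessary, and that improving the $r^\omega$ term would speed up the exact evaluation of $u^\top W^{-1}v$ for dense $r\times r$ matrices.

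## 1 Introduction

RPCA separates a low-rank signal from gross errors, and is a standard tool in video analysis and outlier detection [1, 2]. We observe

$$Y=X_\star+S_\star\in\mathbb R^{n\times n},\tag{1}$$

where $X_\star$ has rank $r$ and $S_\star$ has at most an $\alpha$ fraction of nonzero entries in each row and column. The task is to find both summands.

The main obstacle in high dimensions is cost. Learned Robust PCA (LRPCA), by Cai, Liu and Yin [2], removes singular value decompositions and sorting from the iterations. This brings one layer down to about $3n^2r$ flops, and a recurrent layer is repeated until the desired accuracy is reached. Learning reduces the number of layers. However, every layer must still multiply two $n\times r$ factors and compare the product with $Y$.

This leaves two questions about the limits of scalability. *Does outlier detection require a product of this size at all? And how much of $Y$ must be read to find $X_\star$?* We answer both for the noiseless model (1), in exact arithmetic.

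**Related work.** Convex relaxation recovers a $\mu$-incoherent $X_\star$ when $\alpha\lesssim1/(\mu r)$, which is the optimal order [3]. The table lists guarantees for faster methods, with $\kappa$ the condition number and $\varepsilon$ the accuracy.

| Method | Order of $\alpha$ | Operations | Output |
|---|---|---|---|
| AltProj [4] | $1/(\mu r)$ | $O(n^2r^2\log\frac1\varepsilon)$ | both components |
| ScaledGD [5], LRPCA [2] | $1/(\mu r^{3/2}\kappa)$ | $O(n^2r\log\frac1\varepsilon)$ | both components |
| PG-RMC [6] | $1/(\mu r)$ | $\widetilde O(\mu^2nr^3\log^2\frac1\varepsilon)$ | factors |
| Theorem 1 | $1/(\mu r)$ | $\widetilde O(n^2+r^\omega)$ | both components, exactly |
| Theorem 2 | $1/(\mu r)$ | $\widetilde O(nr^{\omega-1}+\mu^2r^2)$ | factors, exactly |

PG-RMC reads $\widetilde O(\mu^2nr^2\log^2\frac1\varepsilon)$ random entries. For matrix completion without outliers, a recent method uses $O(\mu nr\log n)$ uniform samples and $\widetilde O(\mu nr^2\log\frac1\varepsilon)$ operations [7].

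The methods closest to ours work with submatrices. Rahmani and Atia [8] and Robust CUR [9] apply an existing solver to sampled rows or columns and extend the result. IRCUR [10] alternates thresholding with a CUR decomposition truncated to rank $r$. Random consensus RPCA [11] searches for an outlier-free block of size about $r\times r$. Such blocks are exponentially rare under random outliers with $\alpha\asymp1/r$.

Our tools come from several sources:

- rank-sensitive elimination [12, 13];
- random sampling in graphs and matroids [14, 15];
- packing by exponential weights [16];
- weight doubling for vertex cover [17];
- hashing for sparse recovery and sparse matrix products [18, 19];
- Freivalds' zero test [20] and Prange's information sets [21].

What is new is a way to combine them into a contraction that never forms its low-rank estimate.

**Contribution.** We propose Peeled CUR (PCUR). For noiseless data with $\alpha\le1/(10^4\mu r)$, we prove the following.

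1. PCUR computes $X_\star$ and $S_\star$ exactly in $\widetilde O(n^2+r^\omega)$ arithmetic operations (Theorem 1). This is nearly linear in the input size for $r\le n^{2/3}$ with schoolbook multiplication, and for $r\le n^{0.84}$ with fast multiplication. The bound of [6] exceeds $n^2$ once $r>n^{1/3}$.
2. RPCA is locally decodable. After preprocessing whose cost is independent of $n$, any entry of $X_\star$ is recovered from $O(r\log\frac1\delta)$ further entries of $Y$, with failure probability $\delta$ (Theorem 2).
3. For $\mu=2$ and $r\lesssim n/\log n$ dividing $n$, the number of entries needed to recover $X_\star$ at this outlier level is $\Theta(nr\log n)$. The operation count is optimal up to logarithms unless $u^\top W^{-1}v$ can be evaluated faster than matrix multiplication (Theorems 2 and 3).

**Notation.** A *line* is a row or a column. $M_{I,J}$ is a submatrix, and $\|M\|_0$ counts nonzero entries. A *row basis* of $M$ is a set of row indices whose rows form a basis of the row space; column bases are defined likewise. We fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. An *operation* is an exact arithmetic operation or zero test on reals, an index operation, or a draw of a random integer. $\widetilde O$ hides a fixed power of $\log(n/\delta)$.

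## 2 Proposed method

PCUR first solves RPCA on a random $m\times m$ submatrix

$$\bar Y=\bar X+\bar S,$$

which we call the *core*. It then decodes the remaining lines from that solution. Given $r$, $\mu$ and $\delta\in(0,\frac12]$, the parameters are

$$\begin{gathered}\nu=\mu r,\qquad s=\lceil2\log_2(\nu/\delta)\rceil+40,\qquad k=1280s,\\ p=\frac4k=\frac1{320s},\qquad m=\lceil1.4\,\nu k\rceil,\qquad T=\lceil8\ln(20/\delta)\rceil.\end{gathered}\tag{2}$$

With high probability, $\bar X$ has $k$ disjoint row bases and $k$ disjoint column bases, and $\bar S$ has at most $s$ nonzeros per line. The core solver maintains a partly cleaned matrix $A$ and two lists $\mathcal I,\mathcal J$ of approximate bases.

> **Algorithm 1 (core solver).** Let $K_0=\lceil\log_2m\rceil$ and $K_1=\lceil\log_{3/2}(5r/p^2)\rceil$. Set $A=\bar Y$ and $\mathcal I=\mathcal J=(\emptyset)$. For $\ell=1,\dots,K_0+K_1$:
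>
> 1. Set $p_\ell=p\min\{1,2^{\ell-K_0}\}$.
> 2. Set $I=I_0\cup I_1$, where $I_0$ is a uniform member of $\mathcal I$ and $I_1$ contains each row independently with probability $p_\ell$. Independently, draw $J=J_0\cup J_1$ in the same way from $\mathcal J$.
> 3. Set $Z=\mathrm{CUR}(A;I,J)$, kept in factored form.
> 4. If $\ell>K_0$, set $\mathcal I=\mathrm{Pack}(A_{:,J})$ and $\mathcal J=\mathrm{Pack}((A_{I,:})^\top)$.
> 5. Set $A=\mathrm{Peel}(\bar Y,Z)$.
>
> Return $A$.

**Updating $X$.** Find a largest nonsingular submatrix $A_{I',J'}$ of $A_{I,J}$, and define

$$\mathrm{CUR}(A;I,J)=A_{:,J'}(A_{I',J'})^{-1}A_{I',:}.\tag{3}$$

This is zero if $A_{I,J}=0$. We do not truncate to rank $r$, and $A_{I,J}$ may contain many outliers. Nevertheless, (3) equals $\bar X$ outside a small set of lines.

**Updating $S$.** The routine $\mathrm{Peel}(\bar Y,Z)$ sets aside lines until the residual $E=\bar Y-Z$ is sparse on what remains. It accesses $Z$ only through matrix-vector products.

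Initially all lines are *active* and have weight $w=2^{-K_0}/(10s)$. The routine runs $K_0+1$ rounds, each with two steps.

- Draw $O(\log m)$ vectors $x$ with independent entries $x_j\sim\mathrm{Bernoulli}(w_j)$, using the weights of all columns. *Freeze* each active row $i$ for which $(Ex)_i\ne0$ in more than 21% of the trials. Test the active columns in the same way with $E^\top$.
- Unless this is the last round, double the weight of every line that is still active.

Finally, recover $E$ on the intersection of the active rows and columns by hashing (Lemma 5, with at most $3s$ nonzeros per row). Return the matrix equal to $\bar Y-E=Z$ on that intersection and to $\bar Y$ elsewhere.

**Updating the bases.** The routine $\mathrm{Pack}(G)$ builds large independent sets of rows of $G$ without using any row too often. Let $\Lambda=\lceil\log_2m\rceil+2$, and give each row a counter $c_i=0$. For $t=0,\dots,k\Lambda-1$:

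- Scan the rows with $c_i\le\Lambda+2t/k$ in nondecreasing order of $c_i$. Keep each row that is linearly independent of those already kept.
- Record the kept set $I^{(t)}$ and increment the counters of its rows.

Return the list of all $k\Lambda$ sets.

**Initialization.** No spectral step is needed. The first $K_0$ layers raise the sampling rate gradually. This keeps the rank of every matrix we eliminate at $\widetilde O(r)$, even when $\mu$ is large.

> **Algorithm 2 (PCUR).**
>
> 1. Sample $m$ rows and $m$ columns uniformly with replacement, and read their intersection $\bar Y$.
> 2. Run $T$ independent copies of Algorithm 1, each stopped at the operation budget of Lemma 11. Take their entrywise majority as $\bar X$.
> 3. Draw $I^1,\dots,I^T$ from $\mathrm{Pack}(\bar X)$ and $J^1,\dots,J^T$ from $\mathrm{Pack}(\bar X^\top)$, uniformly and independently. Compute
> $$P_t=(\bar X_{I^1,J^t})^{-1},\qquad Q_t=\bar X_{I^1,J^1}(\bar X_{I^t,J^1})^{-1}.$$
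> Draw a uniform $\Gamma\in\{0,1\}^{r\times T}$, and store $P_t\Gamma$ and $\Gamma^\top Q_t$.
> 4. For a row $i$, choose $t=t(i)$ so that $Y_{i,J^t}(P_t\Gamma)$ is the majority value among these $T$ vectors. For a column $j$, choose $t'(j)$ likewise from the vectors $(\Gamma^\top Q_t)Y_{I^t,j}$. This implicitly defines $L,R\in\mathbb R^{n\times r}$ by
> $$L_{i,:}=Y_{i,J^{t(i)}}P_{t(i)},\qquad (R_{j,:})^\top=Q_{t'(j)}Y_{I^{t'(j)},j}.\tag{4}$$
> 5. Recover $S=Y-LR^\top$ by hashing (Lemma 5), without forming $L$, $R$ or their product. Return $Y-S$ and $S$.

When a core index is applied to $Y$ or $X_\star$, it refers to the sampled line. The algorithm stops with failure if a required inverse or majority does not exist, or if it exceeds its operation budget.

**Limitations.** PCUR relies on exact zero tests. We prove nothing about dense noise, floating-point stability, or bit complexity. The constants and logarithmic factors are large, and we report no experiments. PCUR also chooses which entries to read, so Theorem 2 is not a result about completion from uniformly sampled entries.

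### 2.1 Theoretical results

We use the two standard assumptions. The input $Y$ is fixed before the algorithm draws its randomness.

**Assumption 1 (incoherence).** $X_\star$ has rank $r\ge1$ and compact SVD $U_\star\Sigma_\star V_\star^\top$. Every row of $U_\star$ and $V_\star$ has squared norm at most $\mu r/n$, where $1\le\mu\le n/r$.

**Assumption 2 (sparsity).** Every line of $S_\star$ has at most $\alpha n$ nonzeros, where $\alpha=1/(10^4\mu r)$. Their positions and values are otherwise arbitrary.

**Theorem 1 (Guaranteed recovery).** *Under Assumptions 1 and 2, and given $r$, $\mu$ and $\delta\in(0,\frac12]$, PCUR returns $X_\star$ and $S_\star$ exactly with probability at least $1-\delta$, when run with $\delta/(2n)$ in place of $\delta$ in (2). It uses $\widetilde O(n^2+r^\omega)$ operations.*

The sparsity hypothesis is weaker than that of [2, Theorem 1] by a factor $\sqrt r\,\kappa$. Even with $\omega=3$, the entire computation is asymptotically cheaper than one LRPCA layer when $r$ and $n/r$ both exceed a suitable power of $\log(n/\delta)$.

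**Theorem 2 (Local and sublinear recovery).** *Under the same assumptions and with the same inputs:*

*(a) Steps 1–3 of PCUR read $O(\mu^2r^2\log^2(\mu r/\delta))$ entries and use $(\mu^2r^2+r^\omega)\,\mathrm{polylog}(\mu r/\delta)$ operations. For each fixed $(i,j)$, Step 4 then yields $[X_\star]_{i,j}$ with overall probability at least $1-\delta$. It uses $O(r\log\frac1\delta)$ further entries and $O(r^2+r\log^2\frac1\delta)$ operations.*

*(b) Factors with $LR^\top=X_\star$ can be computed with probability at least $1-\delta$ by reading*

$$O\big(nr\log(n/\delta)+\mu^2r^2\log^2(n/\delta)\big)$$

*entries and using $\widetilde O(nr^{\omega-1}+\mu^2r^2)$ operations.*

**Theorem 3 (Lower bounds).** *There are constants $c,C>0$ such that the following holds. Let $n\ge C$, let $r\le n/(C\ln n)$ divide $n$, and let $\mu=2$. Consider adaptive randomized algorithms that succeed with probability at least $2/3$ on every input satisfying Assumptions 1 and 2.*

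*(a) Recovering $X_\star$ requires reading at least $c\,nr\ln n$ entries in the worst case.*

*(b) Recovering $S_\star$ requires reading at least $n^2/3$ entries in the worst case.*

*(c) An algorithm that recovers $X_\star$ also evaluates $u^\top W^{-1}v$, with no additional real arithmetic, for any invertible $W\in\mathbb R^{r\times r}$ and $u,v\in\mathbb R^r$ with $\|W^{-1}\|_2,\|u\|_2,\|v\|_2\le1$.*

In this range, part (a) matches Theorem 2(b) up to a constant factor. Part (c) is a reduction and not an unconditional bound. The best exact method we know for that task takes $O(r^\omega)$ operations.

*Proof.* The three theorems are proved in Appendix A. ∎

**Technical innovation.** Analyses such as [2, 4, 5] contract the magnitude of the error. We contract the *number of wrong entries*. This number is an integer, so it reaches zero after logarithmically many layers, whatever the condition number.

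The difficulty is that a uniform sample may need $\mu r\log r$ rows to span $X_\star$. When $\alpha\asymp1/(\mu r)$ and $r$ is large, most columns can meet an outlier in a sample of that size. We therefore learn the sampling distribution while cleaning the matrix. Better bases leave fewer wrong entries, and fewer wrong entries give better bases. A single potential captures both effects.

## 3 Conclusion

At the optimal order of outlier tolerance, noiseless RPCA costs no more arithmetic, up to logarithms, than reading the input and inverting one $r\times r$ matrix. Individual entries can be recovered at a cost independent of the dimension. The main open question is whether a numerically stable method can reach the same cost in the presence of dense noise.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

We use two elementary facts throughout.

- If $T$ independent trials each succeed with probability at least $3/4$, then a strict majority succeed, except with probability $e^{-T/8}$ (Hoeffding). A majority value can be found with $O(T)$ equality tests.
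- If $v\ne0$ and $z$ is a uniform 0/1 vector, then $v^\top z\ne0$ with probability at least $1/2$ [20].

We also cite two results on elimination.

- **(E1)** [12] Given a matrix of rank $\rho$ with at most $m$ rows and columns, a randomized algorithm finds $\rho$ independent columns with probability at least $2/3$, in $(m^2+\rho^\omega)\,\mathrm{polylog}(m)$ operations.
- **(E2)** [13] For an $a\times b$ matrix, the lexicographically first row basis can be found in $O(ab\min(a,b)^{\omega-2})$ operations. A nonsingular $b\times b$ matrix can be inverted in $O(b^\omega)$ operations.

**Lemma 4 (Elimination).** *Let $G$ have rank $\rho$ and at most $m$ rows and columns. With probability $1-\eta$, a largest nonsingular submatrix and its inverse can be found in $(m^2+\rho^\omega)\,\mathrm{polylog}(m/\eta)$ operations. The same bound holds for one round of $\mathrm{Pack}(G)$.*

*Proof.* Apply (E1) to $G$ and $G^\top$. Use (E2) to extract a largest nonsingular block from the intersection of the selected lines. Repeat $O(\log\frac1\eta)$ times, keep the largest block, and invert it.

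In a round of Pack, the eligible rows have $O(\log m)$ distinct counter values. Use the first part to find a basis for each group of rows with equal counters. Stack these bases in counter order and restrict them to a column basis of $G$, which preserves linear independence. Apply (E2) to the resulting $O(\rho\log m)\times\rho$ matrix. The output is that of the required scan, for some ordering of ties. ∎

**Lemma 5 (Hashing, after [18, 19]).** *Let $M$ and $Z$ have at most $N$ rows and columns. Suppose that $M$ is given explicitly, that a product $Zx$ costs $\tau\ge N$ operations, and that $E=M-Z$ has at most $\Delta$ nonzeros per row, for an integer $\Delta\ge1$. Then $E$ can be computed with probability $1-\eta$ in $O((N^2+\Delta\tau)\log(N/\eta))$ operations.*

*Proof.* Assign the columns independently and uniformly to $4\Delta$ buckets. Compute the sum of each row of $E$ over each bucket. This takes one pass over $M$ and $4\Delta$ products with $Z$.

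In row $i$, the sum over the bucket containing $j$ equals $E_{i,j}$ unless another nonzero of that row shares the bucket. This happens with probability at most $1/4$. Repeat $\lceil8\ln(N^2/\eta)\rceil$ times and take entrywise majorities. ∎

**Lemma 6 (Sampling, after [14]).** *Let $v_1,\dots,v_N$ lie in a vector space, and let $P$ be a subspace of codimension $d$. Select each vector independently with probability $q$. The expected number of $v_i$ outside the span of $P$ and the selected vectors is at most $d/q$.*

*Proof.* Call $i$ *fresh* if $v_i$ lies outside the span of $P$ and the selected vectors of smaller index. Freshness is independent of whether $i$ itself is selected. At most $d$ indices are both fresh and selected, so $q\,\mathbb E\#\{\text{fresh}\}\le d$. Every vector outside the final span is fresh. ∎

**Lemma 7 (The random core).** *With probability at least $1-\delta/100$, the following both hold:*

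*(C1) $\bar X$ has rank $r$, $k$ disjoint row bases, and $k$ disjoint column bases.*

*(C2) Every line of $\bar S$ has at most $s$ nonzeros.*

*Moreover, a fixed line of $S_\star$ has more than $s$ nonzeros at the $m$ sampled positions with probability at most $2^{-s}$.*

*Proof.* Identify the rows of $X_\star$ with the rows $u_i$ of $U_\star$, which have the same linear dependencies. Let $P\subseteq\mathbb R^r$ have codimension $d$, and let $\Pi$ be the orthogonal projector onto $P^\perp$. Then

$$d=\sum_i\|u_i\Pi\|_2^2\le\frac\nu n\,\#\{i:u_i\notin P\}.$$

So a uniform row lies outside $P$ with probability at least $d/\nu$.

In the spirit of [15], start with empty sets $F_1,\dots,F_k$. Put each sampled row into the first set in which it is independent, if there is one. Let $d_t=r-|F_t|$ and $\Psi=\sum_t2^{-t}d_t$. If $\pi_t$ is the probability that the next row enters $F_t$, then $\pi_1+\dots+\pi_t\ge d_t/\nu$. The expected decrease of $\Psi$ is therefore

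$$\sum_t2^{-t}\pi_t\ \ge\ \sum_t2^{-t-1}(\pi_1+\dots+\pi_t)\ \ge\ \frac{\Psi}{2\nu}.$$

Initially $\Psi\le r$, and $\Psi\ge2^{-k}$ unless all the sets are bases. After $m$ draws, the failure probability is at most

$$2^kre^{-m/(2\nu)}\le re^{-(0.7-\ln2)k}\le re^{-8s}.$$

The same argument applies to columns. A row basis and a column basis of $X_\star$ intersect in a nonsingular matrix, so (C1) follows.

The number of sampled outliers in a fixed line is binomial with mean at most $\alpha m\le0.1793s$. It exceeds $s$ with probability at most $(e\alpha m/s)^s\le2^{-s}$. Rows and columns are sampled independently, so (C2) fails with probability at most $2m2^{-s}$.

Finally, $m\le1793\nu s$, $s\le2^{s/2}$ and $2^{s/2}\ge2^{20}\nu/\delta$. These give $2m2^{-s}+2re^{-8s}\le\delta/100$. ∎

### A.2 One layer of the core solver

In this subsection and the next, the core is fixed and satisfies (C1) and (C2).

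For a row set $I$, define its *deficiency* by $\operatorname{def}(I)=r-\operatorname{rank}\bar X_{I,:}$, and likewise for a column set. The deficiency of a list is the average over its members. We measure a state $(A,\mathcal I,\mathcal J)$ by

$$M=\|A-\bar X\|_0,\qquad d=\operatorname{def}(\mathcal I)+\operatorname{def}(\mathcal J).$$

Given $I$ and $J$, call row $i$ *clean* if $A_{i,J}=\bar X_{i,J}$, and *dirty* otherwise. Call it *good* if it is clean and $\bar X_{i,:}$ lies in the span of the rows $\bar X_{h,:}$ with $h\in I$ clean. Use the same terms for columns, with $I$ and $J$ exchanged. Let $B$ be the set of lines that are not good.

**Lemma 8 (CUR is exact outside few lines).** *Let $Z=\mathrm{CUR}(A;I,J)$. Then $Z_{i,j}=\bar X_{i,j}$ whenever row $i$ and column $j$ are good. If every index lies in at most a $\theta$ fraction of the members of its list, and $q=p_\ell+\theta$, then*

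$$\mathbb E|B|\le2qM+\frac{d+2\theta qM}{p_\ell}.\tag{5}$$

*Proof.* Let $W=A_{I,J}$, and let $W^-$ be $(A_{I',J'})^{-1}$ padded with zeros. Then $Z=A_{:,J}W^-A_{I,:}$. Since $A_{I',J'}$ has the same rank as $W$, we also have $WW^-W=W$.

If row $i$ is good, then $\bar X_{i,:}=a^\top\bar X_{I,:}$ for some $a$ supported on clean rows. Hence $A_{i,J}=\bar X_{i,J}=a^\top W$. Similarly, if column $j$ is good, there is $b$ with $\bar X_{:,j}=\bar X_{:,J}b$ and $A_{I,j}=Wb$. Therefore

$$Z_{i,j}=a^\top WW^-Wb=a^\top Wb=\bar X_{i,J}\,b=\bar X_{i,j}.$$

Each column lies in $J$ with probability at most $q$, so the expected number of dirty rows is at most $qM$. Since $I_0$ is independent of $J$, it contains at most $\theta qM$ dirty rows in expectation.

Condition on $J$ and $I_0$. In the row space of $\bar X$, the clean rows of $I_0$ span a subspace whose codimension is at most $\operatorname{def}(I_0)$ plus the number of dirty rows in $I_0$. Apply Lemma 6 to all clean rows, with selection by $I_1$. The expected number of rows that are clean but not good is then at most $(\operatorname{def}(\mathcal I)+\theta qM)/p_\ell$. Adding the dirty rows and the corresponding bounds for columns gives (5). ∎

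**Lemma 9 (Peeling).** *Suppose that $Z$ agrees with $\bar X$ outside a set $B$ of lines, and that products with $Z$ and $Z^\top$ cost $O(m^2)$ operations. For any fixed $\gamma>0$, with probability at least $1-m^{-\gamma}$, the output $A'=\mathrm{Peel}(\bar Y,Z)$ satisfies*

$$\|A'-\bar X\|_0\le10s|B|.$$

*The routine uses $O(m^2(s+\log m)\log m)$ operations.*

*Proof.* Give each nonzero entry $(i,j)$ of $E=\bar Y-Z$ the smaller of the weights of row $i$ and column $j$. The *load* of a line is the total weight of its nonzero entries. Active lines have the largest current weight, so an active row $i$ has load $\lambda=\sum_{j:E_{i,j}\ne0}w_j$. We claim that

$$\tfrac12(1-e^{-2\lambda})\le\Pr[(Ex)_i\ne0]\le\lambda.$$

The upper bound is a union bound. For the lower bound, write $x_j=y_jz_j$ with independent $y_j\sim\mathrm{Bernoulli}(2w_j)$ and $z_j\sim\mathrm{Bernoulli}(\frac12)$. With probability at least $1-e^{-2\lambda}$, some $j$ has $E_{i,j}y_j\ne0$. In that case, the sum is nonzero with probability at least $\frac12$ over $z$.

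The probability is thus at most $0.2$ if $\lambda\le0.2$, and more than $0.22$ if $\lambda\ge0.3$. Apply Hoeffding's inequality and a union bound over lines and rounds. With the required probability, every line has load above $0.2$ when it is frozen, and every line that survives a test has load below $0.3$. Assume this event.

Initial loads are at most $0.1$, and loads at most double between tests. The load of a frozen line never changes. Hence all final loads are below $0.6$.

Let $F$ be the set of frozen lines, and consider a line in $F\setminus B$. Where it crosses lines outside $B$, we have $E=\bar S$. These entries contribute at most $s\cdot\frac1{10s}=0.1$ to its load. So more than $0.1$ of its load lies on lines of $B$. Summing over $F\setminus B$ gives

$$|F\setminus B|\le6|B|.$$

At the end, active lines have weight $1/(10s)$ and load below $0.3$. So $E$ has fewer than $3s$ nonzeros per line on the active submatrix, and Lemma 5 recovers it with the required probability.

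It remains to count errors. Outside the lines of $F\cup B$ we have $A'=Z=\bar X$. A frozen line of $A'$ agrees with $\bar Y$ and has at most $s$ errors. An active line has at most $s+3s$ errors. The total is at most $6s|B|+4s|B|$.

The tests use $O(\log^2m)$ matrix-vector products, and the hashing uses $O(s\log m)$. ∎

**Lemma 10 (Packing).** *Suppose that $G$ differs from $\bar X_{:,J}$ in $D$ rows. Then every row lies in at most a $4/k$ fraction of the members of $\mathrm{Pack}(G)$, and*

$$\operatorname{def}(\mathrm{Pack}(G))\le\operatorname{def}(J)+5D/k.$$

*In particular, every member of $\mathrm{Pack}(\bar X)$ is a row basis of $\bar X$.*

*Proof.* A row is eligible only while its counter is below $3\Lambda$. It therefore belongs to at most $4\Lambda$ of the $k\Lambda$ sets.

Let $r'=\operatorname{rank}\bar X_{:,J}$. Each of the $k$ disjoint row bases of $\bar X$ contains $r'$ rows that are independent in $\bar X_{:,J}$. Deleting the $D$ altered rows leaves $k$ disjoint independent sets of $G$, of total size at least $kr'-D$.

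At the start of round $t$, put $y_i=2^{c_i-\Lambda-2t/k}$ and $\Psi_t=\sum_iy_i$. The eligible rows are exactly those with $1-y_i\ge0$. By optimality of the matroid greedy algorithm, $I^{(t)}$ maximizes $\sum_{i\in I}(1-y_i)$ over independent sets $I$. Comparing with the average of the $k$ sets above gives

$$|I^{(t)}|-\sum_{i\in I^{(t)}}y_i\ \ge\ r'-\frac Dk-\frac{\Psi_t}k.$$

The counter update gives

$$\sum_{i\in I^{(t)}}y_i=2^{2/k}\Psi_{t+1}-\Psi_t\ \ge\ \Big(1+\frac1k\Big)\Psi_{t+1}-\Psi_t.$$

Together, these imply $|I^{(t)}|\ge r'-D/k+(1+\frac1k)(\Psi_{t+1}-\Psi_t)$. Since $\Psi_0=m2^{-\Lambda}\le\frac14$, summing over $t$ yields

$$\sum_t|I^{(t)}|\ge k\Lambda r'-\Lambda D-\tfrac12.$$

The other terms are integers, so the $\frac12$ can be dropped. The average size of a member is therefore at least $r'-D/k$.

On average, a member contains at most $4D/k$ altered rows. Its unaltered rows are independent in $\bar X_{:,J}$, and hence in $\bar X$. The average rank in $\bar X$ is thus at least $r'-5D/k$. For the last claim, take $D=0$ and let $J$ contain all columns. ∎

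### A.3 Convergence of the core solver

**Lemma 11.** *Under (C1) and (C2), with probability at least $3/4$, Algorithm 1 returns $\bar X$ within $(m^2+r^\omega)(s\log m)^{O(1)}$ operations.*

*Proof.* Run the subroutines of Lemmas 4 and 9 with failure probability $m^{-\gamma}$ each. For a large enough constant $\gamma$, they all succeed with probability at least $19/20$. For the analysis, replace the output of any failed call by a valid output. The modified run always satisfies Lemmas 8–10, and it equals the actual run with probability at least $19/20$. Let $M_\ell$ and $d_\ell$ describe its state after layer $\ell$.

*Initial layers.* For $\ell\le K_0$ we have $\theta=0$ and $d=2r$. Lemmas 8 and 9 give

$$\mathbb EM_\ell\le20sp_\ell\,\mathbb EM_{\ell-1}+\frac{20sr}{p_\ell}\le\frac{\mathbb EM_{\ell-1}}{16}+\frac{20sr}{p_\ell}.$$

With $p_0=p2^{-K_0}$, we have $M_0\le sm\le s/p_0$. Since $p_\ell=2p_{\ell-1}$, induction gives

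$$\mathbb EM_\ell\le24sr/p_\ell\qquad(0\le\ell\le K_0).\tag{6}$$

*Later layers.* Now $p_\ell=p$. By Lemma 10 we may take $\theta=4/k=p$ and $q=2p$. Condition on the current state $(M,d)$, and write $(M',d')$ for the next one. Inequality (5) gives $\mathbb E|B|\le8pM+d/p$. Since $10sp=1/32$, Lemma 9 gives

$$p^2\,\mathbb EM'\le\tfrac14p^2M+\tfrac1{32}d.\tag{7}$$

Each of the $k$ disjoint column bases has at least $\operatorname{def}(J)$ columns outside the span of $\bar X_{:,J}$. Lemma 6 therefore gives

$$\mathbb E\operatorname{def}(J)\le\frac{\operatorname{def}(\mathcal J)}{pk}=\frac{\operatorname{def}(\mathcal J)}4.$$

The expected number of dirty rows is at most $2pM$. The same bounds hold with rows and columns exchanged. By Lemma 10,

$$\mathbb Ed'\le\tfrac14d+\frac{20pM}k=\tfrac14d+5p^2M.\tag{8}$$

Define the potential $\Phi=d+12p^2M$. Combining (7) and (8),

$$\mathbb E\Phi'\le\tfrac58d+8p^2M\le\tfrac23\Phi.$$

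By (6), $\mathbb E\Phi_{K_0}\le2r+288spr\le3r$. Hence, for $0\le t\le K_1$,

$$\mathbb EM_{K_0+t}\le\frac{r}{4p^2}\Big(\frac23\Big)^t.\tag{9}$$

At $t=K_1$ this is at most $1/20$. Since $M$ is a nonnegative integer, the modified run returns $\bar X$ with probability at least $19/20$.

*Cost.* In an initial layer, we eliminate only in $A_{I,J}$. Its rank exceeds $r$ by at most the number of wrong entries it contains. By (6), the expectation of this number is

$$p_\ell^2\,\mathbb EM_{\ell-1}\le48srp_\ell\le r.$$

In a later layer, every submatrix of $A$ has rank at most $r+M_{\ell-1}$, and (9) bounds $\mathbb EM_{\ell-1}$ by $r/(4p^2)$.

Let $K=K_0+K_1=O(\log m)$. By Markov's inequality and a union bound, with probability at least $19/20$ all these ranks are at most

$$r+5Kr/p^2=O(rs^2\log m).$$

Each layer makes at most $2k\Lambda+1$ calls to Lemma 4 and one call to Peel. The factored form (3) allows products with $Z$ and $Z^\top$ in $O(m^2)$ operations. This proves the operation bound. The total failure probability is at most $3/20$. ∎

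### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** By Lemmas 7 and 11, (C1) holds and Step 2 returns the true $\bar X$, except with probability $\delta/100+e^{-T/8}$. Run the eliminations in Step 3 with total failure probability at most $\delta/10$. By Lemma 10, the sets $I^t$ and $J^t$ are then bases of $\bar X$, and hence of $X_\star$. Steps 1–3 read at most $m^2$ entries and have the stated cost.

Put $R_\star^\top=[X_\star]_{I^1,:}$, and let $L_\star$ be the unique matrix with $X_\star=L_\star R_\star^\top$. For any row basis $I$ and column basis $J$,

$$X_\star=[X_\star]_{:,J}\big([X_\star]_{I,J}\big)^{-1}[X_\star]_{I,:}.$$

It follows that, for every $t$,

$$L_\star=[X_\star]_{:,J^t}P_t,\qquad R_\star^\top=Q_t[X_\star]_{I^t,:}.\tag{10}$$

Fix a row $i$. Except with probability $2^{-s}$, it has at most $s$ outliers at the sampled columns. Each core column lies in at most a $4/k$ fraction of the packed bases. So each $J^t$ independently contains an outlier of row $i$ with probability at most $4s/k<\frac14$. By (10), a strict majority of the candidates $Y_{i,J^t}P_t$ equal $[L_\star]_{i,:}$, except with probability $e^{-T/8}$.

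A wrong candidate has the same product with $\Gamma$ as the correct one with probability at most $2^{-T}$. Thus (4) gives the correct row, except with further probability $T2^{-T}\le e^{-T/8}$. The same argument applies to a fixed column $j$. The total failure probability is at most

$$\frac\delta{100}+\frac\delta{10}+2\cdot2^{-s}+5e^{-T/8}\le\delta.$$

Step 4 reads $rT$ entries per line and selects an index in $O(rT^2)$ operations. Evaluating (4) and the inner product takes $O(r^2)$ more. This proves (a).

For (b), use $\delta/n$ in (2) and take a union bound over the $n$ pairs $(i,i)$. This gives $L=L_\star$ and $R=R_\star$. To form $L$, group its rows by $t(i)$ and multiply each group by $P_t$ in blocks of $r$ rows. This costs $O(nr^{\omega-1}+Tr^\omega)$ operations. Form $R$ in the same way. ∎

**Proof of Theorem 1.** With $\delta/(2n)$ in (2), the preceding proof shows that the implicit factors satisfy $LR^\top=X_\star$ with probability at least $1-\delta/2$. Since $\mu r\le n$, Steps 1–4 cost $\widetilde O(n^2+r^\omega)$ operations when (4) is left unevaluated.

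For $x\in\mathbb R^n$ and $z\in\mathbb R^r$, (4) gives

$$R^\top x=\sum_{t=1}^TQ_t\sum_{j:\,t'(j)=t}Y_{I^t,j}\,x_j,\qquad (Lz)_i=Y_{i,J^{t(i)}}\big(P_{t(i)}z\big).$$

A product with $LR^\top$ therefore costs $\tau=O(nr+Tr^2)=\widetilde O(nr)$ operations.

The matrix $Y-LR^\top=S_\star$ has at most $\Delta=\lceil\alpha n\rceil$ nonzeros per row. Since $\alpha r\le1$,

$$\Delta\tau=\widetilde O(\alpha rn^2+nr)=\widetilde O(n^2).$$

Lemma 5 with $\eta=\delta/2$ returns $S_\star$ in $\widetilde O(n^2)$ operations. One subtraction gives $X_\star$. ∎

### A.5 Proof of Theorem 3

Write $N=n/r\ge C\ln n$ and $s_0=\lfloor\alpha n\rfloor=\lfloor N/20000\rfloor$. For large $C$, we have $s_0\ge N/40000\ge1$.

**(a)** We construct a random input. Let $H=I_r\otimes\mathbf 1_N+\Xi\in\mathbb R^{n\times r}$, where the entries of $\Xi$ are independent and uniform on a fixed set of $n$ points in $[0,\frac1{10n}]$. Set $X_\star=H\otimes\mathbf 1_N^\top$. Each row then consists of $r$ *cells*, each holding $N$ equal entries.

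Since $\|\Xi\|_2\le0.1$, we have $\sigma_r(H)\ge0.9\sqrt N$, and the rows of $H$ have norm at most $1.1$. The rows of $U_\star$ thus have squared norm at most $1.21/(0.81N)\le2/N$. Those of $V_\star$ have squared norm $1/N$. So Assumption 1 holds with $\mu=2$.

*Contaminate* each row independently with probability $\frac12$, as follows. Choose one of its cells uniformly. Draw a *decoy*, an independent copy of the value of that cell. Write the decoy at $s_0$ uniformly chosen positions of the cell.

The number of overwritten entries in a column is binomial with mean $s_0/2$. It exceeds $s_0$ with probability at most $e^{-s_0/6}\le n^{-2}$ for large $C$. So Assumption 2 holds with probability at least $1-1/n$.

Positions within a cell are exchangeable. We may therefore shuffle the contents of each cell in advance, and let the $t$-th distinct read in that cell return the $t$-th item. Let $h=\lfloor(\ln n)/24\rfloor$, so that $1\le h\le s_0/2$. Call a contaminated row a *trap* if the first $h$ items of its contaminated cell are all overwritten ones. Each row is independently a trap with probability at least

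$$\tfrac12\Big(\frac{s_0}{2N}\Big)^h\ge\tfrac12\,80000^{-h}\ge\tfrac12n^{-1/2}.$$

With probability $1-o(1)$, there is at least one trap and there are at least $n/3$ uncontaminated rows.

On this event, choose a trap $i^*$ uniformly. Let $\mathcal R$ consist of $i^*$ and all uncontaminated rows. The *displayed value* of a cell in these rows is its true value, except that the contaminated cell of $i^*$ displays its decoy.

Condition on $\mathcal R$, on all data in the other rows, on the displayed values, and on the algorithm's randomness. By symmetry, the contaminated cell of $i^*$ is uniform among the $r|\mathcal R|\ge rn/3$ cells of these rows. Given its location, its true value is still uniform on $n$ points.

Suppose the algorithm reads at most $Q$ entries, and stop it at that point on any input. Consider the reference run in which every cell of $\mathcal R$ always returns its displayed value. This run reads more than $h$ entries in at most $Q/h$ cells. Unless the contaminated cell of $i^*$ is one of these, the actual run coincides with the reference run. In that case it outputs the true value of this cell with probability at most $1/n$. The success probability is therefore at most

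$$\frac{3Q}{hrn}+o(1).$$

It must be at least $\frac23(1-\frac1n)$. Hence $Q\ge hrn/6$ for large $n$.

**(b)** Fix a valid $X_\star$. Compare $S_\star=0$ with a single outlier at a uniformly random position. An algorithm that reads at most $Q$ entries behaves differently on the two inputs with probability at most $Q/n^2$. It must output zero with probability at least $2/3$ on the first input and at most $1/3$ on the second. Hence $Q\ge n^2/3$.

**(c)** For $a\in\mathbb R^r$, let $H(a)\in\mathbb R^{n\times r}$ consist of $N-1$ stacked copies of $I_r$, then $r-1$ zero rows, and finally the row $a^\top$. Set

$$X_\star=H(W^{-\top}u)\;W\;H(W^{-1}v)^\top.$$

Both outer factors have rows of norm at most one and Gram matrices at least $(N-1)I_r$. Since $1/(N-1)\le2r/n$, Assumption 1 holds with $\mu=2$.

We have $[X_\star]_{n,n}=u^\top W^{-1}v$. Every other entry is zero or a copy of an entry of $W$, $u$ or $v$. Let $Y$ equal $X_\star$ with its $(n,n)$ entry replaced by zero. Then $Y$ is available without any real arithmetic, and it has at most one outlier, so Assumption 2 holds. Recovering $X_\star$ reveals $u^\top W^{-1}v$. ∎
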